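# One Rank Too Many: Unconstrained Binary Tensor Decomposition Explodes at Order Three but Not at Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for likelihood-based binary tensor decomposition bound the entries of the estimator. In practice the bound may be dropped, and ranks above the true one are fitted during rank selection. We determine what the unconstrained maximum likelihood estimator does when the rank is too large by one. We work in the logistic model with Gaussian factors, any fixed true rank, and a signal-to-noise ratio polynomially inside the "noise hurts" phase. The answer depends on the order $K$ of the tensor. For $K=3$, every near-maximizer of the likelihood has loss at least $\exp(c\log^2 d)$ in dimension $d$. For every $K\ge4$, all near-maximizers converge at the optimal rate, and we find the exact constant. We also find the limit of the likelihood ratio statistic between the two ranks. Per parameter, it is the larger of $4\log2$ and the squared ground state energy of the spherical $K$-spin model.

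## 1 Introduction

### 1.1 Motivation

Wang and Li (2018) estimate a low-rank tensor $\Theta$ from independent binary observations with success probabilities $f(\Theta)$. They maximize the likelihood subject to a rank constraint and a bound $\|\Theta\|_{\max}\le\alpha$. For an order-$K$ tensor of side $d$, this gives the optimal loss $O(d^{-(K-1)/2})$, and their proof also covers a working rank above the true rank.

They regard the bound $\alpha$ as technical. In their comparative experiments they set $\alpha=\infty$ and choose the rank by BIC, which involves fitting ranks that are too large. We ask whether these two choices are compatible: *without the entrywise bound, what does the likelihood do with one spare rank?*

The spare component can fit noise in two ways. It can spread over the whole tensor, as in least squares. It can also fit a few fibers perfectly by sending their entries to infinity. Both gain order $d$ in log-likelihood, so the outcome depends on exact constants.

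### 1.2 Related Work

*Constrained estimation.* Entrywise or factor bounds are standard for binary matrices (Davenport et al., 2014; Chen et al., 2019) and for binary and ordinal tensors (Ghadermarzy et al., 2019; Wang and Li, 2018; Lee and Wang, 2020). Grant et al. (2025) prove Gaussian universality for rank-one matrix likelihoods with bounded coordinates. These results do not cover the unbounded solutions studied here.

*Separation in regression.* Infinite estimates in logistic regression are explained by separation (Albert and Anderson, 1984), whose threshold was found by Cover (1965) and Candès and Sur (2020). Chardon et al. (2026) determine the worst-case order of the likelihood ratio over designs. We need a sharp constant, for designs chosen by the optimizer. It is two bits per parameter, which is also Cover's capacity.

*Degenerate decompositions.* Components of a CP approximation can diverge while their sum converges (de Silva and Lim, 2008). In our setting the fitted tensor itself diverges.

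*Random tensors.* The spectral norm of a Gaussian tensor is governed by a spin glass ground state energy (Auffinger et al., 2013; Chen and Sen, 2017). Dartois and McKenna (2024) proved the upper bound, and Bates and Sohn (2025) proved the lower bound that we use. One of our estimates uses an exponential form of Slepian's inequality, as in Stojnic (2013). It corresponds to one step of the bound of Guerra (2003).

### 1.3 Our Contributions

First, we show that at the true rank the entrywise bound is unnecessary for every $K\ge3$, and we compute the exact loss.

Second, we find the limit of the unconstrained likelihood ratio statistic between the true rank and the next one.

Third, we show that with one spare rank the entrywise bound can be dropped if and only if $K\ge4$. All results hold for both CP and Tucker fits.

### 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\sigma$ for the spectral norm. A set of entries in a subscript, as in $\|\cdot\|_{\mathcal B}$ or $\langle\cdot,\cdot\rangle_{\mathcal B}$, restricts the sum to that set. The symbol $\times_k$ denotes multiplication or contraction along mode $k$. A mode-$k$ fiber is obtained by fixing all indices except the $k$th.

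Constants $c,C>0$ depend only on the fixed parameters $K,R,\epsilon$ below. The relation $\lesssim$ hides constants and powers of $\log d$, and $x\preceq y$ means $x\le y+Cd^{1-c}$. "With high probability" means with probability tending to one as $d\to\infty$.

Section 2 gives the model and Section 3 the results. Section 4 contains the proofs, Section 5 concludes, and Appendix A collects five technical lemmas.

## 2 Model

### 2.1 Low-rank Bernoulli Model

Fix $K\ge3$, $R\ge0$ and $\epsilon>0$. Let
$$\Theta^*=\sum_{r=1}^R\lambda_r\,v_r^{(1)}\otimes\cdots\otimes v_r^{(K)},\qquad d^{1/2+\epsilon}\le\lambda_r\le d^{K/2-\epsilon},\tag{1}$$
where the matrices $V_k=[v_1^{(k)},\dots,v_R^{(k)}]\in\mathbb R^{d\times R}$ have independent $N(0,1/d)$ entries. The case $R=0$ is pure noise.

Given $\Theta^*$, we observe independent $y_I\in\{\pm1\}$, $I\in[d]^K$, with
$$\mathbb P(y_I=1)=f(\theta_I^*),\qquad f(x)=(1+e^{-2x})^{-1}.$$
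Other logistic scales follow by rescaling $\Theta^*$. Up to the factors $d^{\pm\epsilon}$, the range in (1) is the "noise hurts" phase of Wang and Li (2018), in which typical entries lie between $d^{-(K-1)/2}$ and $1$.

### 2.2 Unconstrained Likelihood-based Estimation

Put $\phi(x)=\log\{2f(x)\}=x-\log\cosh x$. The log-likelihood relative to the truth is
$$\ell(\Theta)=\sum_I\{\phi(y_I\theta_I)-\phi(y_I\theta_I^*)\}.$$
Let $\mathcal D_r$ be either the tensors of CP rank at most $r$ or those of Tucker rank at most $(r,\dots,r)$, and let $\ell_r=\sup_{\mathcal D_r}\ell$.

The supremum need not be attained. We therefore call any $\hat\Theta_r\in\mathcal D_r$ with $\ell(\hat\Theta_r)\ge\ell_r-1$ an *unconstrained MLE*. All statements hold uniformly over this choice. The loss is
$$\mathrm{Loss}(\hat\Theta,\Theta^*)=d^{-K/2}\|\hat\Theta-\Theta^*\|.$$

## 3 Statistical Properties

### 3.1 The True Rank

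**Theorem 1 (True rank).** *For every $K\ge3$, in probability,*
$$\frac{2\ell_R}{Kd}\to R,\qquad d^{K-1}\,\mathrm{Loss}^2(\hat\Theta_R,\Theta^*)\to KR.$$

These are the values predicted by counting parameters.

### 3.2 One Spare Rank

Define
$$\nu_K=\min_{0<\tau<1}\ \frac1\tau\log\frac{1+(K-1)\tau}{1-\tau}.\tag{2}$$
The ground state energy $E_0(K)$ of the spherical $K$-spin model satisfies $E_0(K)^2=(K+z)^2/\{K(1+z)\}$, where $z>0$ solves $\log(1+z)=z(K+z)/\{K(1+z)\}$ (Chen and Sen, 2017, Proposition 3). With $z=K\tau/(1-\tau)$, this equation is the stationarity condition in (2). Hence $\nu_K=E_0(K)^2$.

**Theorem 2 (Likelihood ratio).** *For every $K\ge3$, in probability,*
$$\frac{2(\ell_{R+1}-\ell_R)}{Kd}\to\max\{4\log2,\ \nu_K\}.$$

A chi-square approximation would give the limit $1$. The actual limit exceeds $2$, so with high probability AIC prefers rank $R+1$ to rank $R$, whereas BIC prefers $R$.

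### 3.3 Phase Transition in the Order

Taking $\tau=1/3$ in (2) gives $\nu_3\le\log(125/8)<4\log2$. For $K\ge4$, Lemma 5 gives $\nu_K>3>4\log2$.

| Order $K$ | $\nu_K$ (spread fit) | $4\log2$ (perfect fit on fibers) |
|---|---|---|
| 3 | 2.746 | **2.773** |
| 4 | **3.219** | 2.773 |
| 5 | **3.565** | 2.773 |

The larger constant determines the behavior of the estimator.

**Theorem 3 (Dichotomy).**

*(i) If $K=3$, there is $c>0$ such that, with high probability,*
$$\mathrm{Loss}(\hat\Theta_{R+1},\Theta^*)\ge\exp(c\log^2d).$$

*(ii) If $K\ge4$, then, in probability,*
$$d^{K-1}\,\mathrm{Loss}^2(\hat\Theta_{R+1},\Theta^*)\to K(R+\nu_K).$$

For $K=3$, the same fit with a fixed bound $\alpha$ has loss $O(1/d)$. Removing the bound thus turns a rate-optimal estimator into one whose loss exceeds every power of $d$.

The main difficulty in the proofs is to exclude fits that combine the two strategies, since at order three the margin is only one percent.

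## 4 Proofs

### 4.1 Preliminaries

We may assume $\epsilon\le1/4$. Set
$$\delta=\epsilon/20,\qquad h=\lceil d^{1-\delta}\rceil,\qquad n=\lceil d^{4\delta}\rceil.$$
Except in Lemma 4, we condition on the factors. With high probability, $\|V_k\|_{\max}$ and $\|V_k^TV_k-I\|$ are $\lesssim d^{-1/2}$. We assume this, so that $\|\Theta^*\|_{\max}\lesssim d^{-\epsilon}$. Write $\xi_I=y_I-\mathbb Ey_I$ and $\Delta=\Theta-\Theta^*$.

We use three classical facts.

* **Warren (1968).** A family of $d^{O(1)}$ polynomials of bounded degree in $p$ variables has at most $\exp(Cp\log d)$ sign patterns. Consequently, any family of arrays given by such a polynomial map, with entries bounded by $d$, splits into $\exp(Cp\log d)$ classes of entrywise diameter at most $d^{-3K}$.
* **Talagrand (1996).** A convex $L$-Lipschitz function of independent variables bounded by $2$ deviates from its mean by more than $x$ with probability at most $C\exp(-cx^2/L^2)$.
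* **Slepian (1962).** Suppose centered Gaussian processes $X',X''$ have equal variances, and the covariances of $X'$ are at least those of $X''$. Then, for deterministic $F$, $\sup(F+X')$ is stochastically at most $\sup(F+X'')$.

Call $\Theta\in\mathcal D_{R+1}$ *admissible* if $\sum_I\min(\Delta_I^2,1)\le Cd\log d$. By Lemma 1, with high probability every $\Theta\in\mathcal D_{R+1}$ with $\ell(\Theta)\ge-1$ is admissible. The constructions in the next subsection depend only on $\Theta$ and the factors.

### 4.2 Structure of Admissible Tensors

**Core, fibers and bulk.** The mode-$k$ slices of $\Delta$ span a space of dimension at most $2R+1$. Choose among them a basis of maximal volume, remove it, and repeat, obtaining $h$ groups. If the remaining slices vanish, remove any one of them instead.

Call the removed indices $H_k$ *heavy* and the others $L_k$ *light*. By Cramer's rule, each light slice is a combination of the slices in any one group, with coefficients in $[-1,1]$. These groups are the barycentric spanners of Awerbuch and Kleinberg (2004).

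For a nonempty $A\subset[K]$ and heavy indices $J$ in the other modes, let $\omega_J$ be the largest $|\Delta_I|$ over light indices in the modes of $A$. Each of the $h^{|A|}$ choices of groups in these modes contains an entry of size at least $c\,\omega_J$. Hence
$$\sum_J\min(\omega_J^2,1)\le Ch^{-|A|}d\log d.$$
It follows that all entries with at least two light indices are at most $d^{-\delta}$ in absolute value. For $A=\{k\}$, the set $\mathcal J_k=\{J:\omega_J>d^{-\delta}\}$ has at most $n$ elements.

Partition the entries into

* the *core* $H_1\times\cdots\times H_K$;
* the *large fibers* $\mathcal F_k=\mathcal J_k\times L_k$, for $k\in[K]$;
* the remaining *bulk* $\mathcal B$.

Let $P_k$ be the coordinate projection onto $L_k$. Then
$$\max_{I\in\mathcal B}|\Delta_I|\le d^{-\delta},\qquad \|\Delta\times_kP_k\times_lP_l\|\le\|\Delta\|_{\mathcal B}\lesssim\sqrt d\quad(k\ne l).\tag{3}$$

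**Removing the true components.** Let $\mathcal V_k$ be the column span of $P_kV_k$, and let $\mathcal U_k=(\mathbb R^{H_k}\oplus\mathcal V_k)^\perp$. Let $\mathcal T$ be the span of the tensors $x\otimes\bigotimes_{l\ne k}P_lv_r^{(l)}$, with $x\in\mathbb R^d$ in mode $k$. Since $K\ge3$, these tensors are supported on $\mathcal B$.

**Proposition 1.** *For every admissible $\Theta$ there are unit vectors $t_k\in\mathbb R^{H_k}$ and $u_k\in\mathcal U_k$, numbers $q_k\in[0,1]$, a tensor $T\in\mathcal T$ with $\|T\|\lesssim\sqrt d$, and a tensor*
$$\Xi\in\bigotimes_k(\mathcal V_k\oplus\mathbb Rz_k),\qquad z_k=\sqrt{1-q_k}\,t_k+\sqrt{q_k}\,u_k,$$
*with the following properties.*

*(a) $\|\Delta-T-\Xi\|_{\mathcal B}\lesssim d^{(1-\delta)/2}$. If $\|\Xi\|\lesssim\sqrt d$, the same bound holds over all entries.*

*(b) On the block where only the $k$th index is light, $\Xi=t_{-k}\otimes b_k^0$, where $t_{-k}=\bigotimes_{l\ne k}t_l$ and $b_k^0\in\mathcal V_k\oplus\mathbb Ru_k$. Some $b_k\in\mathbb R^{L_k}$ satisfies*
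$$\|b_k-b_k^0\|\lesssim d^{-\epsilon}\|b_k^0\|,\qquad\|\Delta-t_{-k}\otimes b_k\|_{\mathcal F_k}\lesssim d^{1/2-\epsilon}.$$

*(c) If $\Theta\in\mathcal D_R$, then $\Xi\in\bigotimes_k\mathcal V_k$.*

*Proof.* Let $(w_r^{(k)})_r$ be the basis of $\mathcal V_k$ dual to $(P_kv_r^{(k)})_r$. Its vectors have bounded norm. Put
$$\tilde v_r^{(k)}=\lambda_r^{-1}\,\Theta\times_{l\ne k}w_r^{(l)},\qquad\tilde\Theta=\sum_r\lambda_r\bigotimes_k\tilde v_r^{(k)}.$$
At least two modes are contracted, so (3) gives $\|\tilde v_r^{(k)}-v_r^{(k)}\|\lesssim\sqrt d/\lambda_r\le d^{-\epsilon}$.

Expand $\tilde\Theta-\Theta^*$ in these differences. The linear terms have norm $\lesssim\sqrt d$, and the others have norm $\lesssim d^{1/2-\epsilon}$. Define $T$ by replacing each unperturbed factor $v_r^{(l)}$ in the linear terms by $P_lv_r^{(l)}$. Then
$$\|\tilde\Theta-\Theta^*-T\|\lesssim d^{(1-\delta)/2},\qquad\|\tilde\Theta-\Theta^*\|_{\mathcal F_k}\lesssim d^{1/2-\epsilon}.\tag{4}$$
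The second bound holds because, on $\mathcal F_k$, each linear term has an unperturbed factor restricted to at most $n$ coordinates.

The vectors $\tilde v_r^{(k)}$ lie in the mode-$k$ column space of $\Theta$. In an $(R+1)$-dimensional space containing that column space, choose a unit vector $z_k\perp\mathcal V_k$. It has the stated form, and it completes the $\tilde v_r^{(k)}$ to a basis. Define
$$N_k=\sum_r(\tilde v_r^{(k)}-P_kv_r^{(k)})(w_r^{(k)})^T,\qquad I+M_k=(I+N_k)^{-1}.$$
The map $I+N_k$ fixes $z_k$ and sends $P_kv_r^{(k)}$ to $\tilde v_r^{(k)}$. With $\Delta'=\Theta-\tilde\Theta$, the tensor
$$\Xi=\Delta'\times_1(I+M_1)\cdots\times_K(I+M_K)$$
therefore lies in the stated space, and (c) holds.

We have $N_k=N_kP_k$, $M_k=M_kP_k$, $\|N_k\|+\|M_k\|\lesssim d^{-\delta/2}$ and $\|P_kN_k\|\lesssim d^{-\epsilon}$. Since $M_k=-N_k(I+M_k)$, any $n$ rows of $M_k$ have norm $\lesssim d^{-\epsilon}$. Also $\|\Delta'\times_kP_k\times_lP_l\|\lesssim\sqrt d$ for $k\ne l$.

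Expand $\Xi-\Delta'$ in the matrices $M_k$. On a block with at least two light modes, each term contains some $M_kP_k$ and a projection $P_l$ with $l\ne k$. Its norm is thus $\lesssim d^{(1-\delta)/2}$.

Now consider the block where only mode $k$ is light. Since $\mathcal V_l$ vanishes on $H_l$, here $\Xi=t_{-k}\otimes b_k^0$. On this block,
$$\Delta'\times_{l\ne k}(I+M_l)=\Xi\times_k(I+N_k)=t_{-k}\otimes b_k,\qquad b_k=(I+P_kN_k)b_k^0.$$
Expanding the left side shows that it differs from $\Delta'$ by $\lesssim d^{(1-\delta)/2}$ on the block, and by $\lesssim d^{1/2-\epsilon}$ on $\mathcal F_k$. With (4), this proves (b).

On the bulk part of this block, $t_{-k}\otimes b_k$ has norm $\lesssim\sqrt d$ by (3). Replacing $b_k$ by $b_k^0$ there costs $\lesssim d^{1/2-\epsilon}$, which proves the first claim of (a). The second follows from (4) and $\|\Delta'-\Xi\|\lesssim d^{-\delta/2}\|\Xi\|$. ∎

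**Energies.** Write $z_S=\bigotimes_{k\in S}z_k$ and $u_A=\bigotimes_{k\in A}u_k$. Then
$$\Xi=\sum_{S\subset[K]}C_S\otimes z_S,\qquad C_S\in\bigotimes_{k\notin S}\mathcal V_k.$$
Let $\mathcal T'\subset\mathcal T$ be spanned by the generators with $x\in\mathcal U_k$, so that $\dim\mathcal T'\le RKd$.

Membership in $\mathcal B$ is unchanged when one light index is replaced by another. Expanding each $z_k$ therefore gives an orthogonal decomposition
$$T+\Xi\mathbf 1_{\mathcal B}=T'+\sum_{A\subset[K]}D_A\otimes u_A,\qquad T'\in\mathcal T',\quad D_A\in\bigotimes_{k\notin A}\mathcal U_k^\perp.\tag{5}$$
Here $T'$ is the projection of the left side onto $\mathcal T'$. Each term has norm $\lesssim\sqrt d$. Given the sets $H_k$ and $\mathcal J_k$, the arrays $D_A$ are polynomials in $O(h)$ variables.

For $A\ne\emptyset$ put
$$e_A=\|D_A\|^2/d,\qquad E=\sum_{A\ne\emptyset}e_A,\qquad E_k=\sum_{A\ni k}e_A.$$
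For $|A|\ge2$, orthogonality gives
$$e_A=\sum_{S\supset A}\frac{\|C_S\|^2}d\prod_{k\in A}q_k\prod_{k\in S\setminus A}(1-q_k).\tag{6}$$

Let $N$ be a sum of independent Bernoulli$(q_k)$ variables, $k\in[K]$. Put $\kappa=\mathbb E(N\mid N\ge2)$, with $\kappa=2$ if this event is null. Lemma 5 supplies a constant $\kappa_0$ with $4(K-1)/K<\kappa_0<\nu_K$. Call $\Theta$ *localized* if $\kappa\le\kappa_0$, and *spread* otherwise.

If $\Theta$ is spread, Lemma 5(c) gives two modes with $q_k,q_l\ge c$. Consequently
$$\|\Xi\|\le C\|\Xi\times_kP_k\times_lP_l\|\lesssim\sqrt d.\tag{7}$$

### 4.3 Reduction to a Gaussian Process

Divide the admissible tensors into *cells* by recording

* the sets $H_k$ and $\mathcal J_k$;
* whether $\Theta$ is spread, whether $\Theta\in\mathcal D_R$, and whether $\|\Theta\|_{\max}\le\exp(c_0\log^2d)$;
* the arrays $D_A$ and the number $\|T'\|$, to precision $d^{-3K}$;
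* for spread $\Theta$, also $C_S$, $t_k$, $\sqrt{q_k}$ and $\sqrt{1-q_k}$, to the same precision.

The constant $c_0$ is chosen in Section 4.6, and no other constant depends on it. By Warren's theorem there are at most $\exp(Ch\log d)$ cells. Within a cell we use the recorded quantities of one representative, which changes the expressions below by $O(1)$.

Define
$$F(\Theta)=\sum_kF_k,\qquad F_k=\sum_{J\in\mathcal J_k}\sum_{j\in L_k}\phi\big(y_{Jj}\,(t_{-k})_J\,(b_k)_j\big).$$
Let $X(u)$ be a centered Gaussian process with covariance $d\sum_{A\ne\emptyset}e_A\prod_{k\in A}\langle u_k,u_k'\rangle$. For each cell, put
$$\Psi=\mathbb E_X\sup_{\Theta\in\text{cell}}\{F(\Theta)+X(u)\}-dE/2.$$
This quantity depends on the data only through the large fibers.

**Proposition 2.** *With high probability, every admissible $\Theta$ satisfies*
$$\ell(\Theta)\preceq\frac{RKd}2-\frac12\big(\|T'\|-\sqrt{RKd}\big)^2-\frac12\|D_\emptyset\|^2+\Psi.\tag{8}$$

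*Proof.* The core contributes at most $Ch\log d$, by Lemma 1. Since $\phi$ is $2$-Lipschitz, Proposition 1(b) shows that $\mathcal F_k$ contributes $F_k$ up to an error $\lesssim nd^{1-\epsilon}$. On the bulk we use a Taylor expansion and (3). Together,
$$\ell(\Theta)\preceq F(\Theta)+\langle\xi,\Delta\rangle_{\mathcal B}-\tfrac12\|\Delta\|^2_{\mathcal B}.$$

Fix a cell and condition on the data outside $\mathcal B$. The supremum of the right side over the cell is convex in $\xi$, with Lipschitz constant $\lesssim\sqrt d$. By Talagrand's inequality and a union bound, it exceeds its conditional mean by at most $d^{1-\delta/3}$, simultaneously for all cells.

The arrays $\Delta\mathbf 1_{\mathcal B}$ have a $d^{-3K}$-net of size $\exp(Cd\log d)$. Lemma 2 thus replaces $\xi$ in this mean by a standard Gaussian tensor $G$, at a cost of $O(d^{1-c})$.

The arrays $(\Delta-T-\Xi)\mathbf 1_{\mathcal B}$ also have such a net. By Proposition 1(a), their Gaussian width is $\lesssim d^{1-\delta/2}$. We may therefore replace $\Delta\mathbf 1_{\mathcal B}$ by (5) in both the linear and the quadratic term.

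Finally, $\mathbb E\sup\langle G,T'\rangle\le\sqrt{RKd}\,\|T'\|$, and $\langle G,D_\emptyset\rangle$ has mean zero. The process $\sum_{A\ne\emptyset}\langle G,D_A\otimes u_A\rangle$ has the law of $X$. ∎

To bound $\Psi$, take independent standard Gaussians $g_0\in\mathbb R$ and $g_1,\dots,g_K\in\mathbb R^d$. Set
$$X'=X+\Big\{d\sum_{A\neq\emptyset}(|A|-1)e_A\Big\}^{1/2}g_0,\qquad X''=\sum_k\sqrt{dE_k}\,\langle g_k,u_k\rangle.\tag{9}$$
These processes have equal variances. Since $1-\prod_kx_k\le\sum_k(1-x_k)$ for $x_k\in[-1,1]$, the covariances of $X'$ are at least those of $X''$. Slepian's inequality therefore applies.

### 4.4 Proof of Theorem 1

For the lower bound, put $x_r^{(k)}=\xi\times_{l\ne k}v_r^{(l)}$ and
$$\Theta'=\sum_r\lambda_r\bigotimes_k\big(v_r^{(k)}+x_r^{(k)}/\lambda_r\big)\in\mathcal D_R.$$
The coordinates of each $x_r^{(k)}$ are independent and sub-Gaussian, with variance $1+O(d^{-c})$. With high probability,
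$$\|x_r^{(k)}\|^2=d+O(d^{1-c}),\qquad\|x_r^{(k)}\|_\infty\lesssim1,\qquad\|V_k^Tx_r^{(k)}\|\lesssim1.$$
Hence $\|\Theta'-\Theta^*\|_{\max}\lesssim d^{-(K-1)/2}$.

Let $T_0$ be the part of $\Theta'-\Theta^*$ that is linear in the $x_r^{(k)}$. Both $\langle\xi,T_0\rangle$ and $\|T_0\|^2$ equal $RKd+O(d^{1-c})$. The remainder consists of boundedly many rank-one tensors of norm $\lesssim d^{1/2-\epsilon}$. Moreover, $\|\xi\|_\sigma\le C\sqrt d$ with high probability (Wang and Li, 2018, Lemma 6). A Taylor expansion gives
$$\ell(\Theta')=RKd/2+O(d^{1-c}).\tag{10}$$

For admissible $\Theta\in\mathcal D_R$, Proposition 1(c) gives $F=E=\Psi=0$. Comparing (8) with (10) yields the limit of $\ell_R$. It also shows that $\hat\Theta_R$ has $\|T'\|^2=RKd+o(d)$ and $\|D_\emptyset\|^2=o(d)$. Here $\Xi$ is supported on $\mathcal B$, so $\|\Xi\|\lesssim\sqrt d$. Proposition 1(a) now gives $\|\Delta\|^2=RKd+o(d)$. ∎

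### 4.5 Proof of Theorem 2

**Upper bound for localized cells.** By (6) and Lemma 5(b),
$$\sum_kE_k=\sum_A|A|e_A\le\kappa_0E.$$
Put $r_k=\langle g_k,u_k\rangle/\sqrt d$. In this paragraph and the next, errors are uniform over the cell and have $g$-expectation $O(d^{-c})$. Up to such an error, $r_k^2\le1$.

If $b_k\ne0$, Proposition 1(b) shows that $b_k/\|b_k\|$ is close to $su_k+w$, where $w\in\mathcal V_k$ and $\|w\|^2=1-s^2$. Therefore
$$\frac{\|V_k^Tb_k\|^2+\langle g_k,b_k\rangle^2/d}{\|b_k\|^2}=1-s^2+s^2r_k^2\ge r_k^2$$
up to such errors. Lemma 4 gives $F_k/d\le2(1-r_k^2)\log2$, again up to such an error. This also holds when $b_k=0$.

Slepian's inequality now yields
$$\Psi\preceq d\max_{r\in[-1,1]^K}\Big[\sum_k\big\{2(1-r_k^2)\log2+\sqrt{E_k}\,r_k\big\}-\frac E2\Big].$$
For $K=3$, we have $\kappa_0<4\log2$. Maximizing over all real $r_k$ gives
$$\Psi\preceq6d\log2-\frac{dE}2\Big(1-\frac{\kappa_0}{4\log2}\Big).\tag{11}$$
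For $K\ge4$, we have $\kappa_0>4\log2$. The inequality $\sqrt{E_k}\,r_k\le E_k/(2\kappa_0)+\kappa_0r_k^2/2$ gives
$$\Psi\preceq K\kappa_0d/2.\tag{12}$$

**Upper bound for spread cells.** By $\phi(x)\le x$, (7) and Proposition 1(b),
$$F_k\preceq\langle\xi,\Xi\rangle_{\mathcal F_k}=\langle\chi_k,u_k\rangle+\chi_k'.$$
The vector $\chi_k$ and the scalar $\chi_k'$ are centered linear functions of $\xi$ on $\mathcal F_k$, fixed by the cell. By Hoeffding's lemma, the independent coordinates of $\chi_k$ are sub-Gaussian with variance proxy $ds_k$, where
$$s_k=\frac{\|C_{[K]}\|^2}d\,q_k\prod_{l\ne k}(1-q_l).$$
The resulting bound on $\Psi$ is convex in $\xi$, with Lipschitz constant $\lesssim\sqrt d$. By Talagrand's inequality, simultaneously for all spread cells,
$$\Psi\preceq d\Big(\Lambda-\frac E2\Big),\qquad\Lambda=\frac1d\,\mathbb E_{\xi,X}\sup_u\Big\{\sum_k\langle\chi_k,u_k\rangle+X(u)\Big\}.$$

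Let $\tau$ minimize (2). Put $\rho=\{1+(K-1)\tau\}/K$ and $W_k=\chi_k+\sqrt{dE_k}\,g_k$. Jensen's inequality, followed by Slepian's inequality for (9) and the function $e^{\tau x}$, gives
$$\Lambda\le\frac1{\tau d}\sum_k\log\mathbb Ee^{\tau\|W_k\|}-\frac\tau2\sum_{A\ne\emptyset}(|A|-1)e_A.$$
The coordinates of $W_k$ are sub-Gaussian with proxy $a_k=d(s_k+E_k)$. Either $W_k=0$, or
$$\|W_k\|\le\frac{\rho a_k}2+\frac{\|W_k\|^2}{2\rho a_k},\qquad\mathbb E\exp\Big(\frac{\tau\|W_k\|^2}{2\rho a_k}\Big)\le\Big(1-\frac\tau\rho\Big)^{-d/2}=e^{\tau d\nu_K/2}.$$
Collecting terms,
$$\Lambda-\frac E2\le\frac{K\nu_K}2-\frac{1-\tau}{2K}\Big[\sum_{A\ne\emptyset}(K-|A|)e_A-\frac{1+(K-1)\tau}{1-\tau}\sum_ks_k\Big].$$

By (6) and Lemma 5(c),
$$\sum_{A\ne\emptyset}(K-|A|)e_A\ge(K-1)(\kappa_0-1)\sum_ks_k.$$
The choice of $\kappa_0$ makes $(K-1)(\kappa_0-1)$ strictly larger than $\{1+(K-1)\tau\}/(1-\tau)$. Hence
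$$\Psi\preceq\frac{K\nu_Kd}2-cd\sum_{\emptyset\ne A\ne[K]}e_A.\tag{13}$$

The calculation remains valid when $X$ and all $\chi_k$ are multiplied by any $x>0$. Thus $x\Lambda\le(K\nu_K+x^2E)/2$ for all $x>0$, so $\Lambda\le\sqrt{K\nu_KE}$. This gives the further bound
$$\Psi\preceq\frac{K\nu_Kd}2-\frac d2\big(\sqrt E-\sqrt{K\nu_K}\big)^2.\tag{14}$$

**Lower bound for $K=3$.** Let $m=\lfloor\frac12\sqrt{\log_2d}\rfloor$. For each $j\le\sqrt d$, the labels in $[m]\times[m]\times\{j\}$ are all $+1$ with probability at least $d^{-1/4}/2$. With high probability, we can therefore select an $m\times m\times m$ block of $+1$ labels, using only entries whose indices are all at most $\sqrt d$.

Give the $i$th selected index in mode $k$ the level $(i-1)m^{k-1}$. The level of a fiber through the block is the sum of the levels of its two fixed indices. In each mode, the $m^2$ fibers have distinct integer levels below $m^3$.

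For $M>1$, define $\Sigma_M=M^{2m^3}a_1\otimes a_2\otimes a_3$ as follows.

* At a selected index of level $\omega$, the coordinate of $a_k$ is $M^{-\omega}$.
* At an index $j>\sqrt d$, read the $j$th labels of the $m^2$ mode-$k$ fibers in increasing order of level. Take the longest initial run of equal labels. If its label is $y$ and its last level is $\omega$, set $(a_k)_j=yM^{\omega+1/2-2m^3}$.
* All other coordinates are zero.

As $M\to\infty$, the entries in the block and in the runs tend to infinity with the sign of their labels. Later entries on these fibers tend to zero. Entries with two or more unselected indices are $O(M^{-1})$.

The runs are independent given the selection. Their lengths are at most $m^2$, with mean
$$\sum_{i\le m^2}2^{1-i}+O(d^{-c})=2+O(d^{-c}).$$
With high probability, their total length is therefore $6d+O(d^{1-c})$. Adding $\Sigma_M$ to $\Theta'$ gains $\log2+O(d^{-c})$ on each of these entries in the limit. By (10),
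$$\ell_{R+1}\ge3Rd/2+6d\log2-O(d^{1-c}).\tag{15}$$

**Lower bound for $K\ge4$.** A standard Gaussian tensor satisfies $\|G\|_\sigma/\sqrt d\to\sqrt K\,E_0(K)=\sqrt{K\nu_K}$ in probability (Bates and Sohn, 2025, Corollary 2.11). By rotation invariance, each factor of a maximizer can be taken uniform on the sphere. With high probability, the maximum is therefore attained on unit vectors with
$$\|u_k\|_\infty\le\frac{\log d}{\sqrt d},\qquad\|V_k^Tu_k\|\le\frac{\log d}{\sqrt d}.$$
Apply Lemma 2 to a net of the tensors $\sqrt d\,u_{[K]}$ with such factors, and then apply Talagrand's inequality. With high probability, some such vectors satisfy $\langle\xi,u_{[K]}\rangle\ge\sqrt{K\nu_Kd}-o(\sqrt d)$.

The tensor $\Sigma=\sqrt{K\nu_Kd}\,u_{[K]}$ has entries $\lesssim d^{-(K-1)/2}$, and $\langle\Sigma,\Theta'-\Theta^*\rangle=o(d)$. A Taylor expansion gives
$$\ell_{R+1}\ge\ell(\Theta'+\Sigma)\ge(R+\nu_K)Kd/2-o(d).\tag{16}$$

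The upper bounds (8) and (11)–(13) match (15) and (16). Subtracting $\ell_R$ and using Theorem 1 completes the proof. ∎

### 4.6 Proof of Theorem 3

**Part (i).** Suppose that $\|\hat\Theta_{R+1}\|_{\max}\le\exp(c_0\log^2d)$. Every tensor in its cell obeys the same bound. Since $\nu_3<4\log2$, inequalities (8), (13) and (15) force this cell to be localized. Then (11) forces $E=O(d^{-c})$.

By (9), $\mathbb E\sup X\le3d\sqrt E$. Some $\Theta$ in the cell therefore has $F(\Theta)\ge6d\log2-O(d^{1-c})$. Each $F_k\preceq2d\log2$ by Lemma 4, so
$$F_1\ge(2-d^{-c_1})\,d\log2\tag{17}$$
for a constant $c_1>0$ independent of $c_0$. We decrease $c_1$ so that $\mathbb E_g\zeta\le d^{-c_1}$ in Lemma 4.

Let $t$ be the restriction of $t_{-1}$ to $\mathcal J_1$, with absolute values $t_{(1)}\ge t_{(2)}\ge\cdots$. By (17) and Lemma 4, the deficit of Lemma 3 satisfies $\mathrm{def}(t,0)\le2d^{-c_1}$.

Put $L=\lfloor\frac{c_1}2\log_2d\rfloor$. By Lemma 3, $t$ has more than $L$ nonzero coordinates, and
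$$\sum_{j>i}t_{(j)}^2\le4d^{-c_1/2}\sum_{j\ge i}t_{(j)}^2\qquad(i\le L).$$
Multiplying these inequalities gives $t_{(L+1)}\le t_{(1)}\exp(-c_2\log^2d)$, where $c_2>0$ depends only on $c_1$.

Proposition 1(b) gives $t_{(1)}\|b_1\|_\infty\le\exp(c_0\log^2d)+d$. Choose $c_0=c_2/2$. Setting all but the $L$ largest coordinates of $t$ to zero then changes $F_1$ by at most $1$. Lemmas 3 and 4, applied to the truncated vector, give
$$F_1\le(2-2^{1-L}+d^{-c_1})\,d\log2+1.$$
Since $2^{-L}\ge d^{-c_1/2}$, this contradicts (17). Thus $\|\hat\Theta_{R+1}\|_{\max}>\exp(c_0\log^2d)$. The loss is at least $d^{-3/2}(\|\hat\Theta_{R+1}\|_{\max}-1)$, which proves (i).

**Part (ii).** Since $\kappa_0<\nu_K$, inequalities (8), (12) and (16) force $\hat\Theta_{R+1}$ to be spread. By (8), (13) and (14),
$$\|T'\|^2=RKd+o(d),\qquad\|D_\emptyset\|^2=o(d),\qquad e_{[K]}=K\nu_K+o(1),$$
and every other $e_A$ is $o(1)$.

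By (6), $e_{[K]\setminus\{k\}}\ge e_{[K]}(1-q_k)/q_k$, so $q_k\to1$ for every $k$. Only the terms $C_S\otimes z_S$ with $|S|\ge K-1$ have entries outside $\mathcal B$. For these terms, (6) gives $\|C_S\|^2=O(d)$, so their squared norm outside $\mathcal B$ is $o(d)$. Finally, (5), (7) and Proposition 1(a) give
$$\|\Delta\|^2=\|T'\|^2+\|D_\emptyset\|^2+dE+o(d)=(R+\nu_K)Kd+o(d).\qquad∎$$

## 5 Conclusions

In the regime studied here, the entrywise bound is unnecessary at the true rank. With one spare rank it remains unnecessary for $K\ge4$, but it cannot be dropped for $K=3$. BIC rejects the spare rank in both cases, while AIC accepts it.

The results concern global near-maximizers, and a local algorithm may stop elsewhere. For $K=3$ we have not decided whether the supremum is attained at a very large finite tensor or only at infinity. The proofs also do not cover a constant signal-to-noise ratio, unequal dimensions, other links, or two or more spare ranks.

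## A Technical Lemmas

The first lemma combines the likelihood ratio argument of Wong and Shen (1995) with sign pattern counting, as in Srebro et al. (2004).

**Lemma 1.** *With high probability, the following holds for every $m\ge1$, every product set $B$ of entries with sides of size at most $m$, and every $\Theta\in\mathcal D_{R+1}$. The contribution $\ell_B$ of $B$ to $\ell$ satisfies*
$$\ell_B(\Theta)+c\sum_{I\in B}\min(\Delta_I^2,1)\le Cm\log d.$$

*Proof.* On $B$, the entries of $\Theta$ are polynomials in $O(m)$ variables. Classify $\Theta$ by rounding each $f(\theta_I)$ to a grid of mesh $d^{-2K}$. Warren's theorem leaves at most $\exp(Cm\log d)$ classes, including the choice of $B$.

Let $\bar p_I(y)$ be the supremum of $f(y\theta_I)$ over a class. Since $|\theta_I^*|\le1$, every member of the class satisfies
$$\mathbb E\Big\{\frac{\bar p_I(y_I)}{f(y_I\theta^*_I)}\Big\}^{1/2}\le\sum_{y=\pm1}\{f(y\theta_I)f(y\theta^*_I)\}^{1/2}+2d^{-K}\le e^{-c\min(\Delta_I^2,1)}(1+Cd^{-K}).$$
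Multiply over $I\in B$. Then apply Markov's inequality and a union bound over the classes and $m$. ∎

The next lemma uses the interpolation of Chernozhukov et al. (2013).

**Lemma 2.** *Let $0<\gamma\le1$. Let $\xi_I$ be independent and centered, with $|\xi_I|\le2$ and variances in $[1-\gamma,1]$. Let $\mathcal A$ be a finite set of arrays with $\|x\|_{\max}\le\gamma$, $\|x\|^2\le M$ and $\log|\mathcal A|\le M$. For any $F:\mathcal A\to\mathbb R$ and standard Gaussian $G$,*
$$\Big|\mathbb E\max_{x\in\mathcal A}\{F(x)+\langle\xi,x\rangle\}-\mathbb E\max_{x\in\mathcal A}\{F(x)+\langle G,x\rangle\}\Big|\le C\gamma^{1/3}M.$$

*Proof.* Let $\beta=\gamma^{-1/3}$ and $U(w)=\beta^{-1}\log\sum_xe^{\beta\{F(x)+\langle w,x\rangle\}}$. This is within $M/\beta$ of the maximum.

For $j=2,3$, we have $|\partial_I^jU|\le C\beta^{j-1}\mathrm{Av}|x_I|^j$, where $\mathrm{Av}$ averages with the exponential weights defining $U$. Moving $w_I$ by at most $2$ changes these normalized weights by a factor at most $e^{4\beta\gamma}\le e^4$.

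Differentiate $\mathbb EU(\sqrt s\,\xi+\sqrt{1-s}\,G)$ in $s$. Gaussian integration by parts and a Taylor expansion in each $\xi_I$ bound the absolute value of the derivative by
$$C\,\mathbb E\,\mathrm{Av}\sum_I(\gamma\beta x_I^2+\beta^2|x_I|^3)\le C\gamma^{1/3}M.\qquad∎$$

For $t\in\mathbb R^p$ and $w\ge0$, define
$$Q_{t,w}(s)=\min\Big\{2m_0^2+\sum_{i=1}^pm_i^2:\ wm_0+\sum_{i=1}^pt_im_i=s,\ \ |m_i|\le1\text{ for }i\ge1\Big\}.$$
Let $S=\sum_it_i\eta_i+wZ$, with independent fair signs $\eta_i$ and an independent standard Gaussian $Z$. Define the *deficit* $\mathrm{def}(t,w)=2-\mathbb EQ_{t,w}(S)$. Signs, ordering and zero coordinates of $t$ do not affect it.

**Lemma 3.** *We always have $\mathrm{def}(t,w)\ge0$. If $t_1\ge\cdots\ge t_p>0$, then also*
$$\mathrm{def}(t,0)\ge2^{1-p},\qquad\mathrm{def}(t,0)\ge2^{-i-1}\frac{\sum_{j>i}t_j^2}{\sum_{j\ge i}t_j^2}\quad(1\le i\le p).$$

*Proof.* Assume $t_1\ge\cdots\ge t_p>0$, and put $B_i=\sum_{j>i}t_j^2+w^2/2$. We use induction on $p$. The deficit is $0$ if $p=0$ and $w>0$, and it is $1$ if $p=1$ and $w=0$. In the remaining nontrivial cases, rescale so that $B_1=1$.

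The minimizer defining $Q$ has $m_0=bw/2$ and $m_i=\max\{-1,\min(bt_i,1)\}$, where $2b=Q'(s)$. The $i$th coordinate reaches $1$ at $s_i=t_1+\cdots+t_i+B_i/t_i$, and these points are nondecreasing. Therefore
$$Q_{t,w}(s)=\frac{s^2}{B_0}+\sum_{i\ge1:\,B_i>0}\Big(\frac1{B_i}-\frac1{B_{i-1}}\Big)(|s|-s_i)_+^2.$$
Thus $\mathrm{def}=1-\pi-A$, where $\pi=w^2/(2B_0)$ and $A$ is the expectation of the sum at $s=S$.

Let primes denote the same quantities with $t_1$ removed, and put $a=t_1^2/(1+t_1^2)$. Then
$$\pi=(1-a)\pi',\qquad \frac1{B_1}-\frac1{B_0}=a,\qquad\mathbb ES'^2=1+\pi'\le2.$$

If a function $k$ has convex derivative $\dot k$, then $\mathbb ES'k(S')\le\mathbb ES'^2\,\mathbb E\dot k(S')$. For the Gaussian summand this is integration by parts. For each sign it follows from
$$k(x+t_i)-k(x-t_i)\le t_i\{\dot k(x+t_i)+\dot k(x-t_i)\}.$$
Apply this to $k(s)=(s-x)_+^2$, and let $\psi(x)=2\mathbb E(S'-x)_+^2$. We obtain $x\psi(x)\le-2\dot\psi(x)$. Hence $\psi(x)e^{x^2/4}$ is nonincreasing for $x\ge0$.

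Since $s_i-t_1\ge1/t_1$, it follows that
$$\mathbb E(|S|-s_i)_+^2=\frac{\psi(s_i-t_1)+\psi(s_i+t_1)}2\le\frac{1+\varrho}2\,\psi(s_i-t_1),\qquad\varrho=e^{-1-t_1^2}.$$
For $i\ge2$, the numbers $s_i-t_1$ are the break points of the primed problem. For $i=1$, we have $\psi(1/t_1)\le(1+\pi')e^{-1/(4t_1^2)}$. Also $(1+\varrho)e^{-1/(4t_1^2)}\le1$, because $\varrho t_1^2\le e^{-2}<1/4$. Consequently
$$A\le\frac{1+\varrho}2A'+\frac a2(1+\pi').$$

Using $\varrho\le(1-a)/e$, $1-a=B_1/B_0$ and $\mathrm{def}'\ge0$, we obtain
$$\mathrm{def}\ge\frac{1+\varrho}2\,\mathrm{def}'+\frac{1-\pi'}2(1-a-\varrho)\ge\frac12\,\mathrm{def}'+\frac{1-\pi'}4\,\frac{B_1}{B_0}.$$
All three claims follow by induction, since $\pi'=0$ when $w=0$. ∎

**Lemma 4.** *There is a random variable $\zeta\ge0$, depending on the data, the factors and $g_1,\dots,g_K$, such that $\mathbb E_g\zeta\le d^{-c}$ with high probability and the following holds. For every $k$, every set $\mathcal J$ of at most $n$ mode-$k$ fibers, every $t\in\mathbb R^{\mathcal J}$ and every nonzero $b\in\mathbb R^d$,*
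$$\frac1{d\log2}\sum_{J\in\mathcal J,\,j\in[d]}\phi(y_{Jj}t_Jb_j)\le2-\max\Big\{\mathrm{def}(t,0),\ 2\,\frac{\|V_k^Tb\|^2+\langle g_k,b\rangle^2/d}{\|b\|^2}\Big\}+\zeta.$$

*Proof.* On $[-1,1]$, the convex conjugate of $\log\cosh$ is $\sum_{i\ge1}m^{2i}/\{2i(2i-1)\}\le m^2\log2$. Thus, for $|m|\le1$ and real $m_0$,
$$\phi(yx)\le(y-m)x+m^2\log2,\qquad-\frac{x^2}{8\log2}\le-m_0x+2m_0^2\log2.$$
Let $\Gamma=[\sqrt dV_k,g_k]$, a standard Gaussian matrix, and let $Z=\Gamma a$ for a unit vector $a\in\mathbb R^{R+1}$. For every $j$ and $w\ge0$, the two inequalities give
$$\sum_J\phi(y_{Jj}t_Jb_j)+wZ_jb_j-\frac{w^2b_j^2}{8\log2}\le Q_j\log2,\qquad Q_j=Q_{t,w}\Big(\sum_Jt_Jy_{Jj}+wZ_j\Big).\tag{18}$$

Let $\zeta$ be the supremum of $|d^{-1}\sum_jQ_j-2+\mathrm{def}(t,w)|$ over $k,\mathcal J,t,w,a$. Sum (18) over $j$. The choice $w=0$ gives the first bound. Lemma 3 and maximization over $w$ and $a$ give the second.

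It remains to bound $\mathbb E\zeta$. Note that $0\le Q_j\le n+2\|\Gamma_j\|^2$, where $\Gamma_j$ is the $j$th row. The parts of the $Q_j$ above $2n$ are therefore negligible in expectation.

Couple the data with fair signs independent of the factors, so that given the factors the entries disagree independently, with probabilities at most $|\theta_I^*|$. With probability $1-O(d^{-2})$, every fiber has $\lesssim d^{1-\epsilon}$ disagreements. Passing to the fair signs thus costs $\lesssim n^2d^{-\epsilon}$ in expectation.

For the fair signs, the pairs consisting of the $j$th slice and $\Gamma_j$ are i.i.d. Each event $\{Q_j>x\}$ is the complement of a slab in at most $n+R+1$ coordinates. Including the choice of $\mathcal J$, these events have growth function at most $\exp(Cn\log d)$. By symmetrization, their empirical frequencies have expected uniform error $\lesssim\sqrt{n/d}$. Integrating over $x\in[0,2n]$ gives
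$$\mathbb E\zeta\lesssim n^{3/2}d^{-1/2}+n^2d^{-\epsilon}.$$
Markov's inequality completes the proof. ∎

For $S\subset[K]$, let $N_S$ be a sum of independent Bernoulli$(q_k)$ variables, $k\in S$. Put $\kappa_S=\mathbb E(N_S\mid N_S\ge2)$, with value $2$ if the event is null. Let $\kappa=\kappa_{[K]}$ and $p_j=\mathbb P(N_{[K]}=j)$.

**Lemma 5.** *(a) The minimum in (2) is attained at some $\tau\in(0,1)$, and we can fix $\kappa_0$ with*
$$\max\Big\{\frac{4(K-1)}K,\ 1+\frac{1+(K-1)\tau}{(K-1)(1-\tau)}\Big\}<\kappa_0<\nu_K.$$

*(b) For every $S$, $\kappa_S\le\kappa$.*

*(c) If $\kappa>\kappa_0$, then at least two of the $q_k$ are at least $c$, and*
$$\sum_{j\ge2}(K-j)p_j\ge(K-1)(\kappa_0-1)p_1.$$

*Proof.* (a) Put $\beta_1=(K-1)/\{1+(K-1)\tau\}$ and $\beta_2=1/(1-\tau)$. The objective in (2) is the average over $[0,\tau]$ of the strictly convex function $\beta_1+\beta_2$. This function equals $K$ at $0$ and at $(K-2)/(K-1)$, and the average diverges as $\tau\to1$.

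Hence there is an interior minimizer, at which $\nu_K=\beta_1+\beta_2<K$. It follows that $\tau<(K-2)/(K-1)$, so $\beta_1>1$ and $1+\beta_2/\beta_1<\nu_K$.

Also $1/\beta_1+1/\beta_2=K/(K-1)$. Thus $\beta_1+\beta_2\ge4(K-1)/K$, with equality at no more than one point, and the average is strictly larger.

(b) The law of $N_S$ is log-concave, so its hazard rate is nondecreasing. Consequently $\kappa_S\le1+\mathbb E(N_S\mid N_S\ge1)$ whenever $\mathbb P(N_S\ge2)>0$. For $k\notin S$, the number $\kappa_{S\cup\{k\}}$ is a weighted average of the two sides of this inequality. Hence $\kappa_S$ is nondecreasing in $S$.

(c) Order the parameters so that $q_1\ge q_2\ge\cdots$, and let $P=\sum_{j\ge2}p_j$. Then $P\ge q_1q_2$ and $\sum_{j\ge3}p_j\le\binom K3q_1q_2q_3$. Therefore $\kappa-2\le K\binom K3q_3$, which proves the first claim.

For the second claim, we may assume by continuity that all $q_k\in(0,1)$. We first show that $P\ge2p_2$. Otherwise all hazard rates from $2$ onward exceed $1/2$. This gives $\kappa<3$, and $\kappa<5/2$ when $K=3$, contrary to $\kappa>4(K-1)/K$.

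By Newton's inequalities, the ratios $(j+1)p_{j+1}/\{(K-j)p_j\}$ are nonincreasing in $j$. Comparing each with the ratio at $j=1$ gives
$$\frac{2p_2}{(K-1)p_1}\sum_{j\ge2}(K-j)p_j\ \ge\ \sum_{j\ge2}(j+1)p_{j+1}=\kappa P-2p_2\ \ge\ 2(\kappa-1)p_2.\qquad∎$$
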